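\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Dtr}{\mathcal{D}_{\mathrm{tr}}}
\newcommand{\Dcal}{\mathcal{D}_{\mathrm{cal}}}
\newcommand{\UA}{U^{\mathrm{A}}}

\title{A Short Proof of Coverage for History-Aware\\ Conformal Prediction Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
History-Aware Prediction Sets (HAPS), introduced by Wang, Levis, Yang and Han, predict a right-censored event time from the covariate history available at a decision time. The existing proof of their coverage among survivors rests on a uniform bound for an empirical process. We prove the theorem from one expectation calculation and Hoeffding's inequality for a single sum. The proof needs no uniform bound, conformity score, population quantile or change of measure, and it shows that the unspecified constant in the theorem can be taken to be zero. We also give a proof without martingales for the augmented procedure HAPS-A, which removes one of the three product-error terms from its guarantee.
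\end{abstract}

\section{Introduction}

A prediction made at time $\tau$ for a patient who is still event-free should use the history recorded so far, and it should be calibrated among patients who reach $\tau$. Right censoring makes this difficult, because the event times available for calibration form a biased sample.

\citet{wang2026} address the problem with HAPS, which selects one member of a nested family of prediction sets by inverse probability of censoring weighting (IPCW). Their main result, Theorem~3.2 of their paper, bounds the loss of coverage by the error of the fitted censoring model plus a sampling term. To prove it, they control the calibration criterion uniformly over the family. That step uses McDiarmid's inequality and an empirical-process lemma of \citet{yang2024}, following \citet{farina2025}, and it leaves an unspecified constant $\kappa$ in the bound.

We give a proof in which this step does not occur. A fixed candidate with poor coverage passes calibration with probability at most $\epsilon$, by Hoeffding's inequality. Since the candidates are nested, the events that they pass are nested too, and a nested union of events of probability at most $\epsilon$ has probability at most $\epsilon$. This gives the theorem under its original assumptions, for an arbitrary real index set, with $\kappa=0$ (Theorem~\ref{thm:main}). The complete proof is the three paragraphs of Appendix~\ref{app:main}. Section~\ref{sec:dr}, which is not needed for the main result, treats the doubly robust extensions.

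\subsection{Related work}

\paragraph{Coverage guarantees under right censoring.}
Conformal lower bounds for survival times were developed under type-I censoring by \citet{candes2023} and \citet{gui2024}. For ordinary right censoring, \citet{farina2025} calibrate with the IPCW and augmented IPCW (AIPCW) estimating functions of \citet{robins1992}. This approach is extended to covariate histories by \citet{wang2026} and to multistate outcomes by \citet{mao2026}. These last three papers obtain their finite-sample guarantees from uniform deviation bounds.

\paragraph{Calibration without uniform convergence.}
The principle that monotonicity makes pointwise concentration sufficient is not ours. It appears in \citet{vovk2012}, \citet{bates2021} and \citet{duchi2025}. The closest argument, and the simplest we know of, is that of \citet{pournaderi2026} for covariate shift. It applies Hoeffding's inequality to weighted, centered coverage indicators at a fixed population quantile, and our concentration step uses summands of the same form.

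Theorem~1 of that paper concerns closed sublevel sets of a score and a known likelihood ratio; estimated ratios require a further theorem. To derive the HAPS bound by that route, one would represent the candidates by a score, normalize the fitted weights to define a tilted population, argue at a quantile of that population, and transfer the coverage back to the survivors. Our proof omits all four steps. We define poor coverage directly under the survivor distribution, so the weight error is only a shift in one mean, and we use nesting only to take a union of events.

\paragraph{Bias of augmented estimating functions.}
Writing the AIPCW bias through the ratio of the true and fitted censoring survival functions is an established device; see \citet{westling2024} and Theorem~2 of \citet{mao2026}. The range constant $2\eta^{-1}-1$ in Theorem~\ref{thm:aug} also appears in the latter paper. Here we integrate by parts against that ratio, which removes a term from the HAPS-A bound.

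\section{Problem setup and assumptions}

We work in the setting of \citet{wang2026}. An individual has an event time $T$, a censoring time $C$ and covariate histories $\bar Z_t=(Z_s)_{0\le s\le t}$. Write $F=(T,\bar Z_T)$ for the full data. The observation is $O=(X,\Delta,\bar Z_X)$, where $X=\min(T,C)$ and $\Delta=\ind(T<C)$. A sample $\Dc$ of $n$ independent copies of $O$ is split, independently of its values, into a training set $\Dtr$ and a calibration set $\Dcal$. We number the calibration observations $1,\dots,m$, with $m\ge1$.

\paragraph{Prediction target and coverage criterion.}
Fix $\tau\ge0$ and $\alpha\in(0,1)$. For a prediction set $\hat\Cc$ built from $\Dc$ and an independent individual $n+1$ from the same population, the survivor-conditional coverage is
\begin{equation}\label{eq:target}
\PP\{T_{n+1}\in\hat\Cc(\bar Z_{\tau,n+1})\mid T_{n+1}>\tau,\ \Dc\}.
\end{equation}
Its nominal value is $1-\alpha$.

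\begin{assumption}[Independent censoring given the history]\label{ass:cens}
Given $F$, the hazard of $C$ at each time $t\le T$ is a function $\lambda_C(t\mid\bar Z_t)$ of the current history alone.
\end{assumption}

\begin{assumption}[Positivity]\label{ass:pos}
We have $s_\tau:=\PP(T>\tau)>0$, and $\PP(C>T\mid F)>\eta$ almost surely for some $\eta>0$.
\end{assumption}

We suppress the history in the notation and put
\[
\lambda(t)=\lambda_C(t\mid\bar Z_t),\qquad
\Lambda(t)=\int_0^t\lambda(u)\,du,\qquad
G(t)=G(t\mid\bar Z_t)=\exp\{-\Lambda(t)\}.
\]
A survival function is the exponential of minus its integrated hazard, so the assumptions give
\begin{equation}\label{eq:G}
\PP(C>t\mid F)=G(t)\quad(0\le t\le T),
\qquad\text{and hence}\qquad
\E(\Delta\mid F)=G(T)>\eta .
\end{equation}

\section{Dynamic conformal prediction}

The training set supplies an estimate $\hat G(t)=\hat G(t\mid\bar Z_t)$ and candidate sets $\Cc_\theta(\bar z_\tau)$, $\theta\in\Theta\subseteq\mathbb R$, with $\Cc_\theta\subseteq\Cc_{\theta'}$ whenever $\theta\le\theta'$. From now on we condition on the training stage. The fitted objects are then fixed, and the calibration observations remain i.i.d. A bound on a conditional failure probability gives the same bound over $\Dc$ by averaging.

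\subsection{Calibration under right censoring}

Let $p(\theta)=\PP\{T\in\Cc_\theta(\bar Z_\tau)\mid T>\tau\}$ be the coverage of a candidate, and set
\begin{equation}\label{eq:Y}
Y_\theta=\ind(T>\tau)\bigl[\ind\{T\in\Cc_\theta(\bar Z_\tau)\}-(1-\alpha)\bigr],
\qquad\text{so that}\qquad
\E Y_\theta=s_\tau\{p(\theta)-(1-\alpha)\}.
\end{equation}
The variable $Y_\theta$ is a function of $F$, takes values in $[-(1-\alpha),\alpha]$, and is nondecreasing in $\theta$. It is observed when $\Delta=1$, since then $X=T$. The IPCW estimating function is
\[
U(\theta)=\frac{\Delta\,Y_\theta}{\hat G(X)}.
\]
Call $\theta\in\Theta$ \emph{feasible} if $\sum_{i=1}^mU_i(\theta)\ge0$. HAPS takes $\hat\theta$ to be the infimum of the feasible values and returns $\hat\Cc=\Cc_{\hat\theta}$. As the test individual is independent of $\Dc$, the coverage \eqref{eq:target} equals $p(\hat\theta)$.

\subsection{Survivor-conditional coverage}

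Let $\|\hat G-G\|_2=[\E\{\hat G(X)-G(X)\}^2]^{1/2}$, with the expectation taken over a new observation.

\begin{theorem}[HAPS coverage]\label{thm:main}
Suppose that Assumptions~\ref{ass:cens} and~\ref{ass:pos} hold and that $\hat G(X)>\eta$ almost surely. Let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, every feasible $\theta$ satisfies
\begin{equation}\label{eq:main}
p(\theta)\ \ge\ 1-\alpha-\frac{\|\hat G-G\|_2}{s_\tau\eta^2}
-\frac1{s_\tau\eta}\sqrt{\frac{\log(1/\epsilon)}{2m}}.
\end{equation}
In particular, if HAPS returns a feasible solution $\hat\theta$, then with probability at least $1-\epsilon$ over $\Dc$ its coverage \eqref{eq:target} is at least the right side of \eqref{eq:main}.
\end{theorem}

Theorem~3.2 of \citet{wang2026} is the last assertion with a further term $\kappa/(s_\tau\eta\sqrt m)$ subtracted, for some $\kappa>0$. It therefore follows, with any choice of $\kappa$. In particular, the lower bound tends to $1-\alpha$ when $m\to\infty$ and $\hat G$ is consistent. The proof is in Appendix~\ref{app:main}.

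\begin{remark}[Feasibility]\label{rem:feas}
We use the hypothesis of a feasible solution as the original proof does, in the form $\sum_iU_i(\hat\theta)\ge0$. On a finite grid it holds as soon as some value is feasible. If $\hat\theta\in\Theta$ is only a limit of feasible values, then \eqref{eq:main} still passes to $\hat\theta$ whenever $p$ is right-continuous, because it holds for all feasible values at once.

Some condition of this kind is necessary. Take no censoring, $\hat G=G=1$, $\Theta=[0,1]$, $\Cc_0=\emptyset$, and $\Cc_\theta=(\tau,\infty)$ for $\theta>0$. If the calibration set contains a survivor, the feasible set is $(0,1]$, and its infimum has coverage zero.
\end{remark}

\section{Doubly robust extensions}\label{sec:dr}

\paragraph{Post-processing.}
The HAPS-DR set of \citet{wang2026} is the union of $\hat\Cc$ and a fitted quantile interval. It contains $\hat\Cc$, so it inherits the bound \eqref{eq:main}.

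\paragraph{AIPCW.}
For HAPS-A, suppose that $\hat G=\exp(-\hat\Lambda)$, where $\hat\Lambda(t)=\int_0^t\hat\lambda(u)\,du$ and $\hat\lambda(u)=\hat\lambda_C(u\mid\bar Z_u)\ge0$. The training set also supplies an estimate $\hat h_\theta(u)$, a function of $u$ and $\bar Z_u$, of $h_\theta(u)=\E(Y_\theta\mid\bar Z_u,T\ge u)$. Calibration proceeds as before, with $U$ replaced by the augmented function
\begin{equation}\label{eq:UA}
\UA(\theta)=\frac{\Delta Y_\theta+(1-\Delta)\hat h_\theta(X)}{\hat G(X)}
-\int_0^X\hat h_\theta(u)\frac{\hat\lambda(u)}{\hat G(u)}\,du .
\end{equation}
Write $\delta_\theta=\hat h_\theta-h_\theta$ and $L=\hat\Lambda-\Lambda$ for the two errors. Primes denote time derivatives along the realized history, so $L'=\hat\lambda-\lambda$. With $\|f(u)\|_2^2=\E\{\ind(X\ge u)f(u)^2\}$ and $\|f(X)\|_2^2=\E\{f(X)^2\}$, the first two product errors of \citet{wang2026} are
\begin{align*}
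r_1(\theta)&=\int_0^\infty\|\delta_\theta(u)\|_2\,\|L'(u)\|_2\,du,\\
r_2(\theta)&=\|\delta_\theta(X)\|_2\,\|L(X)\|_2+\int_0^\infty\|\delta_\theta'(u)\|_2\,\|L(u)\|_2\,du .
\end{align*}
By convention, $r_2(\theta)=\infty$ unless $\delta_\theta$ is almost surely absolutely continuous on $[0,X]$.

\begin{theorem}[HAPS-A coverage]\label{thm:aug}
In addition to the conditions of Theorem~\ref{thm:main}, suppose that $\Theta$ is finite and that each $\hat h_\theta$ takes values in $[-(1-\alpha),\alpha]$. Put $r=\max_{\theta\in\Theta}\min\{r_1(\theta),r_2(\theta)\}$. With probability at least $1-\epsilon$, every $\theta$ with $\sum_{i=1}^m\UA_i(\theta)\ge0$ satisfies
\[
p(\theta)\ \ge\ 1-\alpha-\frac{r}{s_\tau\eta}
-\frac{2\eta^{-1}-1}{s_\tau}\sqrt{\frac{\log(|\Theta|/\epsilon)}{2m}}.
\]
\end{theorem}

This implies Theorem~4.1 of \citet{wang2026}, with any positive $\kappa\ge(\frac12\log|\Theta|)^{1/2}$. Their bound has $r_2+(1-\eta)r_3$ in place of $r_2$, where $r_3\ge0$ is a product of supremum-type norms. Their sampling term also has an extra factor $2\max(\alpha,1-\alpha)\ge1$. The proof is in Appendix~\ref{app:aug}.

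\section{Discussion}

The HAPS guarantee depends on three properties of the estimating function: it is bounded, its mean is close to $\E Y_\theta$, and it is nondecreasing in $\theta$. The first two control any one candidate. The third extends that control to the whole family at no cost. Thus \eqref{eq:main} holds for any rule that returns a feasible member of the trained family, including a search over a grid chosen from the calibration data.

\paragraph{Limitations.}
We keep the original censoring and positivity assumptions, and we do not optimize the dependence on $\eta$, $s_\tau$ or $\alpha$; see \citet{pournaderi2026} for variance-sensitive bounds under covariate shift. The augmented function \eqref{eq:UA} need not be monotone in $\theta$. For this reason Theorem~\ref{thm:aug}, like the result it sharpens, uses a union bound over a finite grid.

\appendix

\section{Proofs for the coverage guarantees}

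The only result we quote is Theorem~2 of \citet{hoeffding1963}: if $V_1,\dots,V_m$ are i.i.d.\ with values in an interval of length $\ell$, then for every $t>0$,
\begin{equation}\label{eq:H}
\PP\Bigl(\frac1m\sum_{i=1}^mV_i-\E V_1\ge t\Bigr)\le\exp(-2mt^2/\ell^2).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $b=\eta^{-2}\|\hat G-G\|_2$ and $t=\eta^{-1}\sqrt{\log(1/\epsilon)/(2m)}$. By \eqref{eq:Y}, the values that violate \eqref{eq:main} form the nonrandom set $B=\{\theta\in\Theta:\E Y_\theta<-b-t\}$, which we may assume is nonempty.

Fix $\theta\in B$. By \eqref{eq:G} we have $\E\{\Delta Y_\theta/G(X)\}=\E Y_\theta$. Since $|Y_\theta|\le1$ and both $G(X)$ and $\hat G(X)$ exceed $\eta$,
\[
\E U(\theta)
=\E Y_\theta+\E\Bigl\{\Delta Y_\theta\,\frac{G(X)-\hat G(X)}{G(X)\hat G(X)}\Bigr\}
\le\E Y_\theta+\eta^{-2}\,\E|\hat G(X)-G(X)|
\le\E Y_\theta+b<-t .
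\]
Also, $U(\theta)$ lies in $[-(1-\alpha)/\eta,\ \alpha/\eta]$, an interval of length $1/\eta$. So \eqref{eq:H} gives
\[
\PP(\theta\text{ is feasible})\le\exp(-2m\eta^2t^2)=\epsilon .
\]

Choose $\theta_1\le\theta_2\le\cdots$ in $B$ such that each element of $B$ is at most some $\theta_k$ (a constant sequence if $B$ has a maximum). Each $U_i$ is nondecreasing, so the events $\{\theta\text{ is feasible}\}$ increase with $\theta$. Therefore
\[
\PP(\text{some }\theta\in B\text{ is feasible})
=\lim_{k\to\infty}\PP(\theta_k\text{ is feasible})\le\epsilon .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:aug}}\label{app:aug}

We first bound the bias at a fixed $\theta$.

\begin{lemma}\label{lem:bias}
Under the conditions of Theorem~\ref{thm:aug}, each $\theta\in\Theta$ satisfies
\[
|\E\UA(\theta)-\E Y_\theta|\le\eta^{-1}\min\{r_1(\theta),r_2(\theta)\}.
\]
\end{lemma}

\begin{proof}
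We drop $\theta$ from the notation. Because $\PP(\Delta=1\mid F)>\eta$, a property of $F$ that holds almost surely on $\{\Delta=1\}$ holds almost surely. Hence $\hat G(T)>\eta$, and if $r_2<\infty$ then $\delta$ is absolutely continuous on $[0,T]$.

On $[0,T]$, both $\Lambda$ and $\hat\Lambda$ therefore lie in $[0,\log(1/\eta)]$. The ratio $\rho=G/\hat G=\exp(L)$ is absolutely continuous, with $\rho(0)=1$ and $\rho'=\rho L'$. It satisfies
\begin{equation}\label{eq:rho}
|\rho'|\le\eta^{-1}G\,|L'|,
\qquad
|\rho-1|=G\,|\exp(\hat\Lambda)-\exp(\Lambda)|\le\eta^{-1}G\,|L|,
\end{equation}
where the last step uses the mean value theorem. In particular $\int_0^T|\rho'|\,du\le2\eta^{-1}\log(1/\eta)$, which justifies the use of Fubini's theorem below.

Condition on $F$. By \eqref{eq:G}, the event $\Delta=1$ has probability $G(T)$, the event $X\ge u$ has probability $\ind(T\ge u)G(u)$, and $C$ has density $\lambda G$ on $[0,T]$. Thus \eqref{eq:UA} gives
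\[
\E(\UA\mid F)=Y\rho(T)+\int_0^T\hat h\,\rho\,(\lambda-\hat\lambda)\,du
=Y+\int_0^T(Y-\hat h)\,\rho'\,du .
\]
Both $\hat h(u)$ and $\rho'(u)$ are functions of $\bar Z_u$. When we take expectations, conditioning on $\bar Z_u$ and $T\ge u$ replaces $Y$ in the integrand by $h(u)$. Hence
\begin{equation}\label{eq:bias}
\E\UA-\E Y=-\E\int_0^T\delta\,\rho'\,du .
\end{equation}

By the first bound in \eqref{eq:rho} and the Cauchy--Schwarz inequality, the absolute value of \eqref{eq:bias} is at most
\[
\eta^{-1}\,\E\int_0^TG\,|\delta L'|\,du
=\eta^{-1}\int_0^\infty\E\{\ind(X\ge u)\,|\delta(u)L'(u)|\}\,du\le\eta^{-1}r_1 .
\]
If $r_2<\infty$, integration by parts gives
\[
\int_0^T\delta\rho'\,du=\delta(T)\{\rho(T)-1\}-\int_0^T\delta'\,(\rho-1)\,du .
\]
By the second bound in \eqref{eq:rho}, the absolute value of \eqref{eq:bias} is then at most
\[
\eta^{-1}\,\E\Bigl\{G(T)|\delta(T)L(T)|+\int_0^TG\,|\delta'L|\,du\Bigr\}
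=\eta^{-1}\,\E\Bigl\{\Delta\,|\delta(X)L(X)|+\int_0^X|\delta'L|\,du\Bigr\}.
\]
The Cauchy--Schwarz inequality bounds this by $\eta^{-1}r_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aug}]
The first term of \eqref{eq:UA} lies in $\eta^{-1}[-(1-\alpha),\alpha]$. Since $\int_0^X\hat\lambda/\hat G\,du=1/\hat G(X)-1$, the integral in \eqref{eq:UA} lies in $(\eta^{-1}-1)[-(1-\alpha),\alpha]$. So $\UA(\theta)$ takes values in a fixed interval of length $\ell=2\eta^{-1}-1$.

Put $t=\ell\sqrt{\log(|\Theta|/\epsilon)/(2m)}$. If $\theta$ violates the claimed bound, then $\E\UA(\theta)<-t$ by \eqref{eq:Y} and Lemma~\ref{lem:bias}. Inequality \eqref{eq:H} then gives $\PP\{\sum_i\UA_i(\theta)\ge0\}\le\epsilon/|\Theta|$. Summing over these values of $\theta$ completes the proof.
\end{proof}

\end{document}
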